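# Boosting Prediction without Identification: Optimal Approximation Factors for Bounded Responses Missing Not at Random

Claude

*Autonomous unpublished manuscript*

## Abstract

Boosting with responses missing not at random usually relies on a propensity model that is identified and correctly specified. We determine what can be guaranteed without such a model. Responses and predictions are bounded, the benchmark class is convex with uniformly vanishing Rademacher complexity, and the propensity is known only to be at least $1/\Gamma$. We seek the smallest $\alpha$ such that, uniformly over distributions, a learner's risk is at most $\alpha$ times the best risk in the class, plus a vanishing term.

In the worst case over classes and response ranges, this factor is $(1+\Gamma)/2$ for the absolute and Huber losses and $(1+\Gamma)^2/(4\Gamma)$ for the squared loss. Boosting with an adjusted loss attains it, given an oracle for a fitting step that may be nonconvex. For the absolute and Huber losses, a learner that is consistent whenever data are missing completely at random cannot improve on $\Gamma$. Neither can a learner that uses only complete cases and returns a member of the class, but the covariates of nonrespondents allow such a learner to reach $(1+\Gamma)/2$.

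We also characterize the attainable factors for every continuous convex Lipschitz loss and every weakly closed model for the conditional law of the response and its missingness indicator. They are the factors of a problem with no covariates and no sampling error, posed over the closed convex hull of the model. In particular, assuming missingness at random does not improve the constants above.

## 1 Introduction

Boosting builds a predictor by repeatedly fitting a base learner and combining the fits (Freund and Schapire, 1997). Friedman (2001) formulated it as gradient descent in a function space, which covers regression with the squared, absolute and Huber losses. This formulation requires every response to be observed.

Bian, Yi and He (2025) extended it to responses that are *missing not at random* (MNAR). They replaced the loss by an inverse propensity weighted (IPW) or Buckley–James (BJ)-type loss with the same expectation. Their guarantees require a consistently estimated propensity, obtained from a parametric model under the identification conditions of Morikawa and Kim (2021). They point out that many of their assumptions are hard to check, and that their aim is prediction rather than inference about parameters. This raises the question of how well one can predict when identification is given up and only positivity of the propensity is kept.

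Bounds on unknown selection probabilities have been used to bound means (Aronow and Lee, 2013), to study minimax estimation (Ma et al., 2024), and to minimize worst-case risk (Sahoo et al., 2022). Agarwal and Zhang (2022) minimize worst-case regret within a class, and Manski (2007) showed that minimax-regret decisions with missing outcomes hedge between actions. Robins and Ritov (1997) and Ben-David and Urner (2012) showed that selection on covariates alone can already prevent uniform consistency. Closest in form to our results are the optimal approximation factors for density estimation (Bousquet et al., 2019) and the optimal errors under adversarial noise (Blanc, 2026). In both problems it helps to predict outside the benchmark class. To our knowledge, the optimal factor under an unknown propensity has not been determined.

We determine it for bounded responses and for classes with uniformly vanishing Rademacher complexity. If the propensity is at least $1/\Gamma$, complete-case risk minimization is easily seen to be within a factor $\Gamma$ of the best predictor in the class. We construct an adjusted loss for which boosting, given a fitting oracle, attains $(1+\Gamma)/2$ for every convex Lipschitz loss that vanishes at a correct prediction. In the worst case over classes and response ranges, this is optimal for the absolute and Huber losses. For these losses we also find exactly what the covariates of nonrespondents contribute, and the exact trade-off with performance when data are *missing completely at random* (MCAR). Our most general result reduces the question, for any closed model of the conditional law of the response and its indicator, to a problem without covariates.

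Section 2 defines the criterion. Section 3 introduces the adjusted losses, and Section 4 gives the algorithm. The theorems are stated in Section 5 and discussed in Section 6. All proofs are in the Supplementary Materials at the end of the paper.

## 2 Prediction with Missing Responses

### 2.1 Objective and Data

Let $X$ take values in a measurable space $\mathcal X$, let $Y\in[0,B]$, and let $R$ indicate that $Y$ is observed. The propensity is $\pi(y,x)=\Pr(R=1\mid Y=y,X=x)$. The data are $n$ independent copies of $(X,O)$, where $O=(RY,R)$.

All predictors take values in $[0,B]$. The loss $L(y,v)$ is continuous and nonnegative, satisfies $L(y,y)=0$, and is convex and $\Lambda$-Lipschitz in $v$. The risk is
$$\mathcal R(f)=E\{L(Y,f(X))\}.$$
We call $L$ a *robust loss* if $L(y,v)=\ell(y-v)$, where $\ell:\mathbb R\to[0,\infty)$ is even, convex, Lipschitz and not identically zero, $\ell(0)=0$, and $\ell'$ is concave on $(0,\infty)$. Examples are the absolute, Huber, pseudo-Huber and log-cosh losses. The squared loss is $(y-v)^2$.

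Let $\mathcal F$ be a benchmark class of predictors. For measurability, we assume that every member of $\mathcal F$ is the pointwise limit of a sequence from a fixed countable subclass. With independent random signs $\sigma_i$, put
$$\mathfrak R_n=E\sup_{f\in\mathcal F}\frac1n\sum_{i=1}^n\sigma_if(X_i).$$
We call $\mathcal F$ *learnable* if $\mathfrak R_n\to0$ uniformly over the laws of $X$. Bounded additive splines with a fixed basis, bounded trees of fixed size on $\mathbb R^p$, and their convex hulls are learnable.

### 2.2 Approximation Factors

A *learner* maps the data, possibly with independent randomization, to a predictor $\hat f_n$. It *attains the factor* $\alpha\ge1$ over a set of laws of $(X,Y,R)$ if
$$\limsup_{n\to\infty}\ \sup\Big\{E\mathcal R(\hat f_n)-\alpha\inf_{f\in\mathcal F}\mathcal R(f)\Big\}\le0,\tag{1}$$
where the supremum is over that set. A learner is *proper* if $\hat f_n\in\mathcal F$. It is a *complete-case* learner if it does not use $X_i$ when $R_i=0$. With full data and a learnable class, empirical risk minimization attains the factor 1.

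## 3 Boosting Prediction without Identification

### 3.1 Missing Not at Random and Positivity

Fix $\Gamma>1$. Our basic assumption is positivity:
$$\pi(y,x)\ge1/\Gamma.\tag{2}$$
The algorithm works under the more general condition
$$\pi_0(y,x)\le\pi(y,x)\le\Gamma\pi_0(y,x),\tag{3}$$
where $\pi_0$ is a known function with values in $[1/W,1]$. Condition (2) is the case $\pi_0\equiv1/\Gamma$. If a propensity $\hat\pi$ fitted on independent data is bounded away from zero and wrong by at most a factor $\sqrt\Gamma$ in either direction, then (3) holds with $\pi_0=\hat\pi/\sqrt\Gamma$.

Under (3), the expected IPW loss $E\{RL(Y,f(X))/\pi_0(Y,X)\}$ lies between $\mathcal R(f)$ and $\Gamma\mathcal R(f)$. Minimizing its empirical version over a learnable class therefore attains the factor $\Gamma$. We compare this with
$$\alpha_{\rm rob}=\frac{1+\Gamma}2\qquad\text{and}\qquad\alpha_{\rm sq}=\frac{(1+\Gamma)^2}{4\Gamma}.$$

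### 3.2 Adjusting Loss Functions without a Propensity Model

The risk is not identified under (2), so no observable loss has the same expectation as $L$. Instead, we construct losses whose *stationary points* have small risk. They are functions of two predictions $v,v'$ and are applied to an *ensemble*, meaning a finitely supported probability measure $\mu$ on $\mathcal F$. Each comes with a rule that turns $\mu$ into a predictor $f_\mu$. Write $w=r/\pi_0(y,x)$. Terms multiplied by $w$ vanish when $r=0$.

**IPW-type adjustment.** With $\theta=(\Gamma-1)/(\Gamma+1)$, let
$$L^*=w\left\{L(y,v)+L(y,v')-\theta\int_{\min(v,v')}^{\max(v,v')}|\partial_sL(y,s)|\,ds\right\}.\tag{4}$$
Here $f_\mu(x)$ is the trimmed mean of $f(x)$ under $f\sim\mu$, with mass $(\Gamma-1)/(4\Gamma)$ removed from each tail. The last term rewards disagreement within the ensemble, as in negative correlation learning (Liu and Yao, 1999).

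**BJ-type adjustment.** Suppose that $L$ is symmetric and of negative type. This means that, for all finitely supported laws $\nu,\nu'$ on $[0,B]$,
$$L(\nu,\nu)+L(\nu',\nu')\le2L(\nu,\nu'),\qquad L(\nu,\nu')=\iint L\,d\nu\,d\nu'.\tag{5}$$
The absolute loss qualifies, because the difference between the two sides is twice the squared $L_2$ distance between the distribution functions. Let
$$L^*=w\{L(y,v)+L(y,v')\}+(1-w)L(v',v),\tag{6}$$
and let $f_\mu=\int f\,d\mu$. This has the augmented form of Robins et al. (1994). The imputed response is drawn from the current ensemble, in the spirit of Buckley and James (1979).

**Least squares adjustment.** For the squared loss, let
$$L^*=(1+\Gamma^{-1})\,w\,(y-v)(y-v'),\tag{7}$$
and again let $f_\mu=\int f\,d\mu$.

In each case, define the symmetric bilinear form
$$A(\mu,\nu)=\iint E\{L^*(X,O;f(X),f'(X))\}\,d\mu(f)\,d\nu(f').$$
It depends only on the law of the observed data.

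**Proposition 1.** *Assume (3). Let $\alpha=\alpha_{\rm rob}$ for (4) and (6), and $\alpha=\alpha_{\rm sq}$ for (7). For every ensemble $\mu$ and every $f\in\mathcal F$,*
$$\mathcal R(f_\mu)\le\alpha\mathcal R(f)+A(\mu,\mu)-A(\mu,\delta_f).\tag{8}$$

The derivative of $\mu\mapsto A(\mu,\mu)$ in the direction $\delta_f-\mu$ is $2\{A(\mu,\delta_f)-A(\mu,\mu)\}$. Thus every ensemble from which no direction descends has the factor $\alpha$, even though the objective from (6) need not be convex. The case (7) is a form of the inequality of Kantorovich (1948).

## 4 Implementation Details

Let $\hat A$ be $A$ with the expectation replaced by the sample mean. We run functional gradient descent with line search on $\hat A(\mu,\mu)$, in the convex-combination form of Frank and Wolfe (1956).

**Algorithm 1.** Choose an adjusted loss, a tolerance $\eta>0$ and $f^{(0)}\in\mathcal F$. Start from $\mu=\delta_{f^{(0)}}$ and repeat the following steps.

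1. Find $h\in\mathcal F$ with $\hat A(\mu,\delta_h)\le\inf_{f\in\mathcal F}\hat A(\mu,\delta_f)+\eta$.
2. If $\hat A(\mu,\mu)-\hat A(\mu,\delta_h)\le\eta$, stop and return $\hat f_n=f_\mu$.
3. Otherwise, replace $\mu$ by $\mu_a=(1-a)\mu+a\delta_h$, where $a\in[0,1]$ minimizes the quadratic $\hat A(\mu_a,\mu_a)$.

Step 1 minimizes a sum $\sum_ic_i(f(X_i))$ of known Lipschitz costs over the benchmark class. For (4) and (6) these costs may be nonconvex, and we treat the step as an oracle. No propensity or conditional density is estimated.

## 5 Theoretical Results

We begin with the termination and the risk of Algorithm 1. Put $K=3W\Lambda$.

**Proposition 2.** *Algorithm 1 stops after at most $8K^2B^2/\eta^2$ updates.*

**Theorem 1.** *Assume (3), and let $\alpha$ be as in Proposition 1. The output of Algorithm 1 satisfies*
$$E\mathcal R(\hat f_n)\le\alpha\inf_{f\in\mathcal F}\mathcal R(f)+2\eta+16K\mathfrak R_n.$$
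*With probability at least $1-\delta$, the same bound holds for $\mathcal R(\hat f_n)$ after adding $3KB\sqrt{\log(1/\delta)/n}$.*

Taking $\eta\to0$ shows that the algorithm attains $\alpha$ for every learnable class. For a class of $N$ functions, the remainder has the full-data order $\sqrt{\log N/n}$. For fixed $\Gamma$, this order cannot be improved in general.

**Proposition 3.** *Take the absolute loss, $B=1$, $n\ge55$ and $n^2\le N\le e^n$. There is a class of $N$ functions such that, for every learner, some law satisfying (2) gives*
$$E\mathcal R(\hat f_n)\ge\alpha_{\rm rob}\inf_{f\in\mathcal F}\mathcal R(f)+\tfrac16\sqrt{\log N/n}.$$

We next characterize the attainable factors in general, allowing several requirements at once. For $j=1,\dots,J$, fix:

- a nonempty, weakly closed set $\mathcal M_j$ of laws of $(Y,R)$, with closed convex hull $\overline{\mathcal M}_j$;
- a continuous loss $L_j(y,r,v)\ge0$ that is convex and $\Lambda$-Lipschitz in $v$;
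- a factor $\alpha_j\ge1$.

A learner *meets requirement $j$* if it attains $\alpha_j$ for the risk $\mathcal R_j(f)=E\{L_j(Y,R,f(X))\}$, over all laws under which the conditional law of $(Y,R)$ given $X$ almost surely lies in $\mathcal M_j$. For a law $P$ of $(Y,R)$, let $P^o$ be the law of $O$, and let $L_j(P,v)=E_PL_j(Y,R,v)$.

**Theorem 2.** *The following are equivalent.*

*(a) For every covariate space and every learnable class, a single learner meets all $J$ requirements.*

*(b) A single learner meets all $J$ requirements when $X$ is restricted to be uniform on $[0,1]$ and $\mathcal F$ consists of the constants.*

*(c) For every law $Q$ of $O$ there is $a\in[0,B]$ such that*
$$L_j(P,a)\le\alpha_j\min_vL_j(P,v)\quad\text{for all $j$ and all }P\in\overline{\mathcal M}_j\text{ with }P^o=Q.$$

Condition (c) involves no covariates, function class or sample. It is sufficient even though the conditional law of $O$ given $X$ cannot be estimated uniformly. With $J=1$ and $\alpha_1=1$, the theorem says that distribution-free consistency is possible exactly when observationally equivalent laws in the *closed convex hull* of the model share an optimal prediction.

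Identification of the model itself is therefore not enough. Under (2), the assumption of *missingness at random* (MAR) identifies the joint law, but its closed convex hull contains every MNAR law satisfying (2). The proof that (b) implies (c) uses the random-nuisance idea of Robins and Ritov (1997). The proof that (c) implies (a) is related to approachability (Blackwell, 1956) and omniprediction (Gopalan et al., 2022).

We now evaluate the constants. The *optimal factor* for a type of learner is the least $\alpha$ such that, for every $B$, every covariate space and every convex learnable class, some learner of that type attains $\alpha$ over all laws satisfying (2).

**Theorem 3.** *The optimal factors are as follows. They are unchanged if the laws are also required to be MAR.*

| Type of learner | Any robust loss | Squared loss |
|---|---|---|
| Unrestricted | $(1+\Gamma)/2$ | $(1+\Gamma)^2/(4\Gamma)$ |
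| Complete-case | $(1+\Gamma)/2$ | $(1+\Gamma)^2/(4\Gamma)$ |
| Proper | $(1+\Gamma)/2$ | $(1+\Gamma)^2/(4\Gamma)$ |
| Proper and complete-case | $\Gamma$ | $(1+\Gamma)^2/(4\Gamma)$ |

For the squared loss, complete-case least squares is thus already optimal. For a robust loss, minimizing any loss with prespecified weights over the complete cases falls in the last row. Its worst-case relative excess risk, at least $\Gamma-1$, can be cut to $(\Gamma-1)/2$ in two ways: by predicting outside the class, or by using the covariates of nonrespondents. Doing both gives no further reduction.

Finally, we determine what this protection costs when the missingness is harmless.

**Theorem 4.** *Let $L$ be a robust loss and let $\alpha_0,\alpha\ge1$. The following are equivalent.*

*(a) For every $B$, covariate space and convex learnable class, a single learner attains $\alpha$ over all laws satisfying (2), and attains $\alpha_0$ over those among them with constant propensity.*

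*(b) $\alpha\ge\alpha_{\rm rob}$ and*
$$\sqrt{\alpha_0-1}+\sqrt{\Gamma(\alpha-1)}\ge\sqrt{(\Gamma-1)\alpha}.\tag{9}$$

*The implication from (a) to (b) remains true if $\alpha_0$ is required only at each MCAR law separately.*

Setting $\alpha_0=1$ in (9) gives $\alpha\ge\Gamma$, so consistency under MCAR rules out any improvement on complete-case minimization. A small concession can buy the whole improvement. When $\Gamma=2$, accepting the factor $1.051$ under MCAR lowers the worst-case factor from $2$ to $3/2$.

## 6 Discussion

Positivity alone gives prediction guarantees with exactly computable constants. Within the distribution-free criterion (1), these constants cannot be lowered by any model lying between MAR and unrestricted MNAR under (2). To do better, one must shrink the convex hull of the model, or add structure that links different covariate values, such as smoothness or a parametric propensity with a lower bound on the strength of identification.

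The results have several limits. They concern total risk, including irreducible noise, and do not assert convergence to the regression function. The constants are worst-case values, and a particular class or distribution may allow smaller ones. For the Huber loss, the lower bounds are approached as the response range grows relative to the Huber threshold. The adjustments (4) and (6) require a value of $\Gamma$.

Computation also needs further work. Algorithm 1 makes polynomially many oracle calls, but we do not show that the oracle can be implemented efficiently. The learners in Theorems 2 and 4, and the proper learner for the Huber loss, use exponential weights over a finite cover. We do not know whether $\alpha_{\rm rob}$ is attainable in polynomial time for linear classes of growing dimension.

## Supplementary Materials

### S.1 Proof of Proposition 1

Put $\omega=E(w\mid X,Y)=\pi/\pi_0\in[1,\Gamma]$. We prove (8) conditionally on $(X,Y)=(x,y)$. Write $v=f(x)$, and let $\nu$ be the law of $f'(x)$ under $f'\sim\mu$. Let $G$ be the conditional contribution to $A(\mu,\mu)-A(\mu,\delta_f)$. We must show that
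$$L(y,f_\mu(x))-\alpha L(y,v)\le G.$$

*Adjustment (4).* Let $c(s)=|\partial_sL(y,s)|$ and $e_u(s)=|1\{u>s\}-1\{y>s\}|$. Since $L(y,\cdot)$ is convex with minimum zero at $y$,
$$L(y,u)=\int_0^Bc\,e_u\,ds,\qquad\int_{\min(u,u')}^{\max(u,u')}c\,ds=\int_0^Bc\,(e_u+e_{u'}-2e_ue_{u'})\,ds.$$
Set $t(s)=\int e_u(s)\,d\nu(u)$, $z=2t-1$ and $e=e_v$. Substitution gives
$$G=\omega\int_0^Bc\,(t-e)(1+\theta z)\,ds.$$

Let $\phi(t)$ be $\{1+(1+\theta)z\}/2$ clipped to $[0,1]$. It equals zero up to $t=(\Gamma-1)/(4\Gamma)$ and satisfies $\phi(1-t)=1-\phi(t)$. The trimmed version of $\nu$ has survival function $\phi(\nu(s,B])$, so under it $e_u(s)$ has mean $\phi(t(s))$. By Jensen's inequality, $L(y,f_\mu(x))\le\int c\,\phi(t)\,ds$. It remains to prove
$$\phi(t)-\alpha_{\rm rob}\,e\le\omega(t-e)(1+\theta z).\tag{S1}$$

The number $(1+z)(1+\theta z)$ is nonnegative and is at least $1+(1+\theta)z$. Hence
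$$2\phi(t)\le(1+z)(1+\theta z)=1+(1+\theta)z+\theta z^2.\tag{S2}$$
As $\omega\ge1$, this gives (S1) when $e=0$. For $e=1$, the identity $\Gamma(1-\theta)=1+\theta$ gives
$$2\omega(1-t)(1+\theta z)\le\Gamma(1-z)(1+\theta z)=\Gamma-(1+\theta)z-\Gamma\theta z^2.$$
Adding (S2) yields $2\phi(t)+2\omega(1-t)(1+\theta z)\le1+\Gamma$, which is (S1).

*Adjustment (6).* Write $\bar L=\int L(y,u)\,d\nu(u)$. Then
$$G=\bar L-L(y,v)+(\omega-1)\{\bar L-L(y,v)-L(\nu,\nu)+L(\nu,\delta_v)\}.$$
Inequality (5) with $\nu'=(\delta_y+\delta_v)/2$ reads
$$L(\nu,\nu)+\tfrac12L(y,v)\le\bar L+L(\nu,\delta_v).$$
The expression in braces is therefore at least $-L(y,v)/2$, and $G\ge\bar L-\alpha_{\rm rob}L(y,v)$. Convexity gives $\bar L\ge L(y,f_\mu(x))$.

*Adjustment (7).* Put $p=f_\mu(x)-y$, $q=v-y$ and $b=1+\Gamma^{-1}$, so that $G=b\omega p(p-q)$. Then
$$G-p^2+\alpha_{\rm sq}q^2=(b\omega-1)p^2-b\omega pq+\alpha_{\rm sq}q^2.$$
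This quadratic form has positive diagonal coefficients. Since $4\alpha_{\rm sq}=b^2\Gamma$, its discriminant is $b^2(\omega-1)(\omega-\Gamma)\le0$. It is therefore nonnegative. ∎

### S.2 Proofs of Proposition 2 and Theorem 1

Each $L^*$ is $K$-Lipschitz in each prediction, and $|L^*|\le KB$. At an update, put $\hat G=\hat A(\mu,\mu)-\hat A(\mu,\delta_h)$, so that $\eta<\hat G\le2KB$. Bilinearity gives
$$\hat A(\mu_a,\mu_a)\le\hat A(\mu,\mu)-2a\hat G+4KBa^2.$$
The choice $a=\eta/(4KB)$ shows that each update lowers the objective by at least $\eta^2/(4KB)$. The objective lies in $[-KB,KB]$, which proves Proposition 2.

For Theorem 1 we use the vector contraction inequality (Maurer, 2016, Corollary 4). If $g_i:\mathbb R^2\to\mathbb R$ are $M$-Lipschitz in the Euclidean norm and $T\subset(\mathbb R^2)^n$ is bounded, then
$$E\sup_{t\in T}\sum_i\sigma_ig_i(t_i)\le\sqrt2M\,E\sup_{t\in T}\sum_i(\sigma_{i1}t_{i1}+\sigma_{i2}t_{i2}),$$
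where all signs are independent. Let $g$ be bounded and $K$-Lipschitz in each of its two predictions, and let $E_n$ denote the sample mean. Symmetrization and this inequality with $M=\sqrt2K$ give, for either sign,
$$E\sup_{f,f'\in\mathcal F}\pm(E_n-E)\,g(X,O;f(X),f'(X))\le8K\mathfrak R_n.\tag{S3}$$

Let $Z$ be the sum of the two suprema for $g=L^*$. At termination, $\hat A(\mu,\mu)-\hat A(\mu,\delta_f)\le2\eta$ for every $f\in\mathcal F$. By bilinearity,
$$A(\mu,\mu)-A(\mu,\delta_f)\le2\eta+Z.$$
Proposition 1 and $EZ\le16K\mathfrak R_n$ give the bound in expectation. Changing one observation changes $Z$ by at most $4KB/n$, so the bounded differences inequality gives the bound in probability. ∎

### S.3 Proof of Proposition 3

Let $X$ be uniform on $\{-1,1\}^N$, with coordinates $X^{(j)}$, and let $f_j(X)=(1+X^{(j)})/2$. Put
$$b=\sqrt{\frac{\log N}{2n}},\qquad D=1-b+\Gamma(1+b),\qquad p=\frac{1-b}D.$$
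Under law $j$, the response equals $f_j(X)$ with probability $1-p$ and equals $1-f_j(X)$ otherwise. The propensity is $1/\Gamma$ in the first case and $1$ in the second. Thus $f_j$ has risk $p$.

Let $E_0$ refer to the law under which $X$, $Y$ and $R$ are independent, $Y$ is a fair coin, and $\Pr(R=1)=2/D$. The likelihood ratio of the observed sample under law $j$ is
$$Z_j=\prod_{i=1}^n\{1+bR_i(2Y_i-1)X_i^{(j)}\},\qquad E_0Z_j^2\le(1+b^2)^n\le N^{1/2}.$$
Put $g_j=E_X[\{2\hat f_n(X)-1\}X^{(j)}]$. Bessel's inequality gives $\sum_jg_j^2\le1$, and the risk of $\hat f_n$ under law $j$ is $\{1-(1-2p)g_j\}/2$. By the Cauchy–Schwarz inequality,
$$\frac1N\sum_jE_jg_j=\frac1NE_0\sum_jZ_jg_j\le\frac1N\Big(\sum_jE_0Z_j^2\Big)^{1/2}\le N^{-1/4}.$$
Some law $j$ therefore has expected risk at least $(1-N^{-1/4})/2$. Moreover,
$$\tfrac12-\alpha_{\rm rob}\,p=\Gamma b/D\ge b/2.$$
Since $\log N\ge8$, we have $N^{-1/4}\le n^{-1/2}\le b/2$. The excess over $\alpha_{\rm rob}\,p$ is thus at least $b/4\ge\frac16\sqrt{\log N/n}$. ∎

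### S.4 Proof of Theorem 2

We first show how inequalities at a single covariate value produce a learner.

**Lemma S1.** *Suppose that for every $\epsilon>0$ there are a constant $C$, a set $V$ that is either $[0,B]$ or a finite $\epsilon$-net of it, and a measurable rule of the following kind. To each finitely supported law $\nu$ on $\{1,\dots,J\}\times V$, the rule assigns $a_\nu\in[0,B]$ and a function $U_\nu(j,v,o)$ with $|U_\nu|\le C$ such that*

*(i) $\sum_{j,v}\nu(j,v)U_\nu(j,v,o)\le\epsilon$ for every $o$;*

*(ii) $L_j(P,a_\nu)-\alpha_jL_j(P,v)\le E_PU_\nu(j,v,O)$ for all $j$, $v\in V$ and $P\in\mathcal M_j$.*

*Then Theorem 2(a) holds. If always $V=[0,B]$ and $a_\nu$ is the mean of $v$ under $\nu$, then the learner takes values in the convex hull of $\mathcal F$.*

*Proof.* We may replace $\mathcal F$ by its countable subclass, which has the same infimal risks. Fix $\epsilon$, and choose $k$ with $8\mathfrak R_k\le\epsilon$ for all laws of $X$.

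Partition $[0,B]^k$ into $N=\lceil B/\epsilon\rceil^k$ cubes. For each cube containing some vector $(f(X_1),\dots,f(X_k))$, select one such $f$ and round its values to $V$. Call the resulting class $\mathcal G$. Applying (S3) to $g=|v-v'|$ shows that each $f\in\mathcal F$ has a representative $g_f\in\mathcal G$ with
$$E|f(X)-g_f(X)|\le3\epsilon,$$
where $X$ is a new covariate and the expectation includes $X_1,\dots,X_k$.

Process the remaining $m=n-k$ observations in order, using exponential weights on the experts $(j,g)\in\{1,\dots,J\}\times\mathcal G$. Let $\nu_i(x)$ be the law of $(j,g(x))$ under the weights held before observation $i$. Give expert $(j,g)$ the gain $U_{\nu_i(X_i)}(j,g(X_i),O_i)$.

For every sequence of gains in $[-C,C]$, suitably tuned exponential weights ensures that each expert's total gain exceeds the total weighted gain by at most $C\sqrt{2m\log(JN)}$ (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). By (i), the total weighted gain is at most $m\epsilon$.

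Output $\hat f_n(x)=m^{-1}\sum_ia_{\nu_i(x)}$. Suppose that the conditional laws lie in $\mathcal M_j$. Apply (ii) to the expert $(j,g_f)$, conditionally on $X_i$ and the earlier observations, and average over $i$. Convexity of the loss gives
$$E\mathcal R_j(\hat f_n)\le\alpha_j\mathcal R_j(f)+3\alpha_j\Lambda\epsilon+\epsilon+C\sqrt{2\log(JN)/m}.$$
The numbers $k$, $N$ and $C$ do not depend on the law or on $n$. Letting $\epsilon$ tend to zero sufficiently slowly proves (a). In the special case, no rounding occurs and $\hat f_n$ is a convex combination of members of $\mathcal F$. ∎

*Proof that (c) implies (a).* The laws on $[0,B]\times\{0,1\}$ form a compact space in the weak topology. It is metrized by
$$d(Q,Q')=\max_{u\in\mathcal L}\int u\,d(Q-Q'),$$
where $\mathcal L$ is the set of 1-Lipschitz functions vanishing at $(0,0)$. The set $\mathcal L$ is convex, and compact in the uniform norm. Define the continuous functions
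$$\Delta_j(P,a,v)=L_j(P,a)-\alpha_jL_j(P,v),$$
$$H_\kappa(Q)=\min_a\ \max_{j,\ v,\ P\in\overline{\mathcal M}_j}\{\Delta_j(P,a,v)-\kappa\,d(P^o,Q)\}.$$

Fix $\epsilon>0$. For each $Q$ we claim that $H_\kappa(Q)<\epsilon/2$ for large $\kappa$. Otherwise, take the point $a$ given by (c). Along a sequence $\kappa\to\infty$ there are $j,v,P$ with $\Delta_j(P,a,v)\ge\epsilon/2$ and $d(P^o,Q)\to0$. A convergent subsequence contradicts (c).

The open sets $\{H_\kappa<\epsilon/2\}$ increase with $\kappa$ and cover the compact set of laws of $O$. Hence one $\kappa$ works for every $Q$, and we fix it.

Let $V$ be a finite $\epsilon$-net, and let $\nu=(\nu_e)$ be a law on the pairs $e=(j,v)$. For $a\in[0,B]$, $u_e\in\mathcal L$ and $P_e\in\overline{\mathcal M}_j$, put $\bar u=\sum_e\nu_eu_e$ and
$$F=\sum_{e=(j,v)}\nu_e\Big\{\Delta_j(P_e,a,v)-\kappa\int(u_e-\bar u)\,dP_e^o\Big\}.$$
This function is continuous, convex in $(a,(u_e))$ and affine in $(P_e)$, and both domains are compact and convex. By the minimax theorem (Sion, 1958), minimization over the first domain and maximization over the second can be interchanged.

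For fixed $(P_e)$, let $Q=\sum_e\nu_eP_e^o$. Then
$$\sum_e\nu_e\int(u_e-\bar u)\,dP_e^o=\sum_e\nu_e\int u_e\,d(P_e^o-Q),$$
and consequently
$$\min_{a,(u_e)}F=\min_a\sum_e\nu_e\{\Delta_j(P_e,a,v)-\kappa\,d(P_e^o,Q)\}\le H_\kappa(Q)<\epsilon/2.$$
There are therefore $a_\nu$ and $(u_e)$ for which the numbers
$$c_e=\max_{P\in\overline{\mathcal M}_j}\Big\{\Delta_j(P,a_\nu,v)-\kappa\int(u_e-\bar u)\,dP^o\Big\}$$
satisfy $\sum_e\nu_ec_e\le\epsilon/2$.

Set $U_\nu(e,o)=\kappa\{u_e(o)-\bar u(o)\}+c_e$. This satisfies (ii), satisfies (i) with $\epsilon/2$, and is bounded by a constant $C$ that does not depend on $\nu$. To make the rule measurable, partition the simplex into finitely many Borel sets of $\ell_1$-diameter at most $\epsilon/(2C)$, and on each set use the rule of one of its members. Then (i) holds with $\epsilon$, and Lemma S1 applies.

*Proof that (a) implies (b).* The constants form a learnable class.

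*Proof that (b) implies (c).* Fix $Q$. Train the learner on data in which $X$ is uniform and independent of $O\sim Q$. Let $a_n$ be its expected prediction at a new uniform covariate, and let $a$ be a limit point of $(a_n)$. These numbers depend only on $Q$ and the learner.

Take $P\in\overline{\mathcal M}_j$ with $P^o=Q$. The mixtures $\int P'\,d\Pi(P')$, with $\Pi$ a probability measure on the compact set $\mathcal M_j$, form a compact convex set containing $\mathcal M_j$. Hence $P$ is such a mixture.

Split $[0,1]$ into $N$ equal intervals. Independently for each interval, draw the conditional law of $(Y,R)$ from $\Pi$. Every resulting law is covered by requirement $j$. For some $\epsilon_n\to0$ not depending on $N$ or on the draw, and for every constant $v$, we therefore have
$$E\mathcal R_j(\hat f_n)\le\alpha_j\mathcal R_j(v)+\epsilon_n.$$

Average this inequality over the draw. The right side becomes $\alpha_jL_j(P,v)+\epsilon_n$. The $n$ training covariates and the new covariate lie in distinct intervals except with probability at most $(n+1)^2/N$. Given covariates in distinct intervals, the corresponding pairs $(Y,R)$ are independent with law $P$. Letting $N\to\infty$ and applying Jensen's inequality gives
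$$L_j(P,a_n)\le\alpha_jL_j(P,v)+\epsilon_n.$$
Passing to the limit point proves (c). ∎

### S.5 Proof of Theorem 3

The proper learner for a general robust loss uses the following decoupling inequality in place of (5).

**Lemma S2.** *Let $\ell$ define a robust loss. Let $(\xi,\zeta)$ be a bounded random pair, and let $(\xi',\zeta')$ be an independent copy. Then*
$$E\ell(\xi-\zeta)\le2E\ell(\xi-\zeta').$$

*Proof.* On $(0,\infty)$, the derivative $\ell'$ is nonnegative, bounded, nondecreasing and concave. Hence $\ell'(u)=\ell'(0+)+\int\min(u,c)\,d\rho(c)$ for a positive measure $\rho$. Thus $\ell$ is a positive mixture of $|u|$ and the Huber functions $h_c(u)=\int_0^{|u|}\min(t,c)\,dt$. Since $h_c(u)=c^2h_1(u/c)$ and $|u|=\lim_{c\to0}h_c(u)/c$, it suffices to treat
$$h_1(u)=\max_{|g|\le1}(gu-g^2/2).$$

Put $g=h_1'(\xi-\zeta)$, $g'=h_1'(\xi'-\zeta')$, $m=Eg$ and $s=\operatorname{Var}(g)\le1$. Changing all signs if necessary, assume $m\ge0$. Define
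$$T=\tfrac12\{g+g'-m+m(g-m)(g'-m)\}.$$
This is symmetric in $g,g'$ and affine in each. At $(g,g')=(1,1)$, $(1,-1)$ and $(-1,-1)$, the values of $2T$ are
$$2-m+m(1-m)^2,\qquad-2m+m^3,\qquad-2+2m^2+m^3.$$
All lie in $[-2,2]$, so $|T|\le1$.

Also, $E(T\mid\xi,\zeta)=g/2$ and $E(T\mid\xi',\zeta')=g'/2$, and
$$4ET^2=m^2+2s+m^2s^2\le2Eg^2.$$
It follows that
$$Eh_1(\xi-\zeta')\ge E\{T(\xi-\zeta')\}-\tfrac12ET^2\ge\tfrac12E\{g(\xi-\zeta)-g^2/2\}=\tfrac12Eh_1(\xi-\zeta).\qquad∎$$

*Upper bounds.* Take $\pi_0\equiv1/\Gamma$. Algorithm 1 with (7) is a complete-case learner, and it is proper when $\mathcal F$ is convex. This covers the squared loss. Algorithm 1 with (4) covers the first two rows for a robust loss, and complete-case risk minimization covers the last row.

For the third row, apply Lemma S1 with $J=1$, $V=[0,B]$ and $a_\nu$ equal to the mean of $\nu$. Put
$$\bar L(y)=\int L(y,u)\,d\nu(u),\qquad\lambda(v)=\min_{y\in[0,B]}\{\bar L(y)-\tfrac12L(y,v)\}.$$
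Apply Lemma S2 with $\zeta\sim\nu$ and with $\xi$ a minimizer in the definition of $\lambda(\zeta)$. This gives $\int\lambda\,d\nu\ge0$, so $\tilde\lambda=\lambda-\int\lambda\,d\nu$ satisfies $\tilde\lambda\le\lambda$. Define
$$U_\nu(v,o)=\Gamma r\{\bar L(y)-L(y,v)\}+(1-\Gamma r)\tilde\lambda(v).$$
This is uniformly bounded and has $\nu$-mean zero, so (i) holds. With $\omega=\Gamma\Pr(R=1\mid Y=y)\in[1,\Gamma]$,
$$\begin{aligned}E(U_\nu\mid Y=y)&=\bar L(y)-L(y,v)+(\omega-1)\{\bar L(y)-L(y,v)-\tilde\lambda(v)\}\\&\ge L(y,a_\nu)-\alpha_{\rm rob}L(y,v),\end{aligned}$$
because the expression in braces is at least $-L(y,v)/2$. This gives (ii), and the resulting learner is proper.

*Lower bounds for unrestricted learners.* It suffices to work under MAR. Let $\mathcal M$ be the closed set of laws with $Y$ independent of $R$ and $\Pr(R=1)\ge1/\Gamma$. Define $P_1$ by
$$\Pr(Y=B)=\frac{\Gamma}{1+\Gamma},\qquad\Pr(Y=0)=\frac1{1+\Gamma},\qquad\pi(B)=\frac1\Gamma,\qquad\pi(0)=1.$$
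Define $P_2$ by exchanging $0$ and $B$. Both laws are mixtures of members of $\mathcal M$ with degenerate $Y$, and $P_1^o=P_2^o$.

For $L(y,v)=\ell(y-v)$ and any $a$,
$$L(P_1,a)+L(P_2,a)=\ell(a)+\ell(B-a)\ge2\ell(B/2).$$
By Theorem 2 and symmetry, an attainable factor satisfies
$$\alpha\min_vL(P_1,v)\ge\ell(B/2).$$
For the squared loss, the minimum is $B^2\Gamma/(1+\Gamma)^2$, so $\alpha\ge\alpha_{\rm sq}$. For a robust loss, the minimum is at most $\ell(B)/(1+\Gamma)$. Since $\ell(t)/t$ has a finite positive limit, letting $B\to\infty$ gives $\alpha\ge\alpha_{\rm rob}$. These bounds apply to every row.

*Lower bound for proper complete-case learners with a robust loss.* Take $\mathcal X=\{1,\dots,N\}$, $Y\equiv0$ and
$$\mathcal F=\Big\{f\ge0:\sum_xf(x)=B\Big\}.$$
Put $D=1+\Gamma(N-1)$. Under law $j$, the point $j$ has mass $1/D$ and propensity $1$, while every other point has mass $\Gamma/D$ and propensity $1/\Gamma$. These laws are MAR, and they give the same distribution of complete-case data.

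The best risk under each law is at most $\ell(B)/D$. For every $f\in\mathcal F$, the risk averaged over the $N$ laws is $N^{-1}\sum_x\ell(f(x))\ge\ell(B/N)$. Hence
$$\alpha\ge D\,\ell(B/N)/\ell(B).$$
Letting $B\to\infty$ and then $N\to\infty$ gives $\alpha\ge\Gamma$. ∎

### S.6 Proof of Theorem 4

Write $k_0=\alpha_0-1$ and $k=\alpha-1$. By the Cauchy–Schwarz inequality and its equality case,
$$\inf_{1<t<\Gamma}\Big\{\frac{k_0}{t-1}+\frac{k}{\Gamma/t-1}\Big\}=\frac{(\sqrt{k_0}+\sqrt{\Gamma k})^2}{\Gamma-1}-k.$$
Thus (9) is equivalent to
$$\frac{k_0}{t-1}+\frac{k}{\Gamma/t-1}\ge1\quad\text{for all }t\in(1,\Gamma).\tag{S4}$$

*Proof that (b) implies (a).* Let $\mathcal M$ be the set of laws of $(Y,R)$ with $\Pr(R=1\mid Y)\ge1/\Gamma$. It is closed and convex, being defined by $\Gamma E\{R\varphi(Y)\}\ge E\varphi(Y)$ for all continuous $\varphi\ge0$.

Apply Theorem 2 with two requirements on this model: the loss $L$ with factor $\alpha$, and the loss $rL$ with factor $\alpha_0$. Under a constant propensity $\pi\ge1/\Gamma$, the second risk is $\pi\mathcal R$. These requirements therefore imply (a), and it remains to verify condition (c).

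Fix $Q$ and put $q(v)=E_Q\{RL(Y,v)\}$. Every $P\in\mathcal M$ with $P^o=Q$ satisfies
$$q\le L(P,\cdot)\le\Gamma q.$$
If $\min q=0$, all these functions vanish at a common point, and we are done. Otherwise, we need a common point of the sets
$$\{q\le\alpha_0\min q\}\qquad\text{and}\qquad\{L(P,\cdot)\le\alpha\min L(P,\cdot)\},\quad P\in\mathcal M,\ P^o=Q.$$
These are nonempty compact intervals, so it suffices to show that any two intersect.

Let $\phi_1,\phi_2$ be two of these convex functions, with factors $1+k_1,1+k_2$ and minimizers $v_1,v_2$. Put
$$t_1=\frac{\phi_1(v_2)}{\phi_1(v_1)},\qquad t_2=\frac{\phi_2(v_1)}{\phi_2(v_2)}.$$
If either ratio is 1, there is a common minimizer. Otherwise, convexity places $(1-u)v_1+uv_2$ in both intervals whenever $u(t_1-1)\le k_1$ and $(1-u)(t_2-1)\le k_2$. Such a $u\in[0,1]$ exists if
$$\frac{k_1}{t_1-1}+\frac{k_2}{t_2-1}\ge1.\tag{S5}$$

If $\phi_1=q$, then $t_1t_2\le\Gamma$, and (S4) gives (S5). If both functions are full-data risks, then $t_1t_2\le\Gamma^2$. Since $s\mapsto1/(e^s-1)$ is convex and decreasing for $s>0$, the left side of (S5) is then at least $2k/(\Gamma-1)\ge1$.

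*Proof that (a) implies (b).* Theorem 3 gives $\alpha\ge\alpha_{\rm rob}$. Fix $t\in(1,\Gamma)$, take a single covariate value, and let $\mathcal F$ be the constants. Consider two laws on $Y\in\{0,B\}$:

- an MCAR law with masses in the ratio $t:1$ and propensity $(t+1)/(t+\Gamma)$;
- an MNAR law with masses in the ratio $t:\Gamma$, $\pi(0)=1$ and $\pi(B)=1/\Gamma$.

Both satisfy (2), and they have the same observed law. Let $a_B$ be a limit point of the learner's expected prediction. Compare with the constant $0$ under the first law and the constant $B$ under the second. Jensen's inequality gives
$$t\ell(a_B)+\ell(B-a_B)\le\alpha_0\ell(B),\qquad t\ell(a_B)+\Gamma\ell(B-a_B)\le\alpha t\,\ell(B).$$
Let $B\to\infty$ along a sequence with $a_B/B\to u\in[0,1]$. Dividing by $\ell(B)$ yields
$$u(t-1)\le k_0,\qquad(1-u)(\Gamma/t-1)\le k,$$
which imply (S4). For each $B$ and $t$, this argument uses the guarantee at only one MCAR law, which proves the last assertion. ∎
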